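# The Constant in Jackson's Bound Based on the Modulus of Continuity: Exact Values at Small Rational Steps

Claude

*Autonomous unpublished manuscript*

**Key-words:** Modulus of continuity, Jackson's inequality, Degree of approximation, Expected risk

## Abstract

A risk bound of Koo and Kil rests on Jackson's inequality at the step $1/n$. We study the best constant $M(\lambda)$ in $E_n(f)\le M(\lambda)\,\omega(f,\pi/(\lambda n))$, where $E_n$ is the error of best uniform trigonometric approximation. Korneichuk found this constant for integer $\lambda$. For every rational $\lambda=p/q>1$ we construct target functions giving an explicit lower bound, and we prove that this bound is exact once $\lambda$ exceeds a threshold depending on $q$. For real $\lambda\to\infty$ we show that $M(\lambda)=(\lambda+1)/2-W(\lambda)/\lambda+o(1/\lambda)$, where $W$ is an explicit periodic function that is not differentiable at any rational point. At the step $1/n$ we obtain $2.037<M(\pi)<2.063$.

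## 1 Introduction

Koo and Kil [1, 2] use the modulus of continuity $\omega(f,h)$ to bound the expected risk of regression models. Theorem 2 of [1] concerns the polynomial of best approximation. It combines Hoeffding's inequality with Jackson's inequality $E_n(f)\le M\omega(f,1/n)$ [3], taking $M=1$. To see how far this argument can go, one needs the best $M$. More generally, let $M(\lambda)$ be the least constant such that

$$E_n(f)\le M(\lambda)\,\omega\Big(f,\frac{\pi}{\lambda n}\Big)$$

for all $n\ge1$ and all continuous $2\pi$-periodic $f$. The step in [1] corresponds to the non-integer ratio $\lambda=\pi$.

Korneichuk [4, 5] proved that the constant is $(\lambda+1)/2$ for integer $\lambda$. For other $\lambda>1$, his results place it between $(\lfloor\lambda\rfloor+1)/2$ and $(\lambda+1)/2$. In particular $2\le M(\pi)<2.071$, so they already exclude $M=1$. Later work treats moduli of higher order [6] and the constant produced by Jackson's own kernel [7]. To our knowledge, no exact value was known for a non-integer $\lambda>1$.

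We determine $M(p/q)$ for every denominator $q$ and all sufficiently large $p$. The nearly extremal functions are staircases whose turning points come from rounding an equally spaced grid to multiples of the step. Such rounded sequences are known to minimize convex pair energies on a lattice, by work of Hubbard [8] and of Pokrovsky and Uimin [9]. That idea explains the second-order term of $M(\lambda)$. Exactness needs further arguments, because turning points may leave the lattice and their weights depend on the whole configuration.

Our upper bounds are proved for $E_{n-1}$, as in [4, 5], and our lower bounds for $E_n$. All results therefore hold under either convention.

Section 2 reduces the problem to alternation points and improves Korneichuk's upper bound at every non-integer $\lambda>1$. Section 3 gives the construction. Section 4 proves the expansion for real $\lambda$, and section 5 proves exactness for large rational $\lambda$ with fixed denominator. Section 6 returns to the step $1/n$ and the risk bound, and section 7 concludes.

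## 2 Degree of Approximation for Trigonometric Models

We rescale the period to $2n$, so that the step becomes $h=1/\lambda$. The space $T_n$ then consists of the real trigonometric polynomials with frequencies $\pi l/n$, $|l|\le n$. Besides Chebyshev's alternation theorem, we use three classical facts (see [10]):

- A nonzero function orthogonal to $T_{n-1}$ has at least $2n$ sign changes per period.
- (Favard, Akhiezer and Krein) If $g$ is periodic and $g'$ is 1-Lipschitz, then $E_{n-1}(g)\le1/8$.
- (Stechkin) If $g\in T_n$, then $\|g'\|_\infty\le\frac\pi2\|g(\cdot+1)-g\|_\infty$.

Consider increasing *nodes* $x_j$, $j\in\mathbb Z$, with $x_{j+2n}=x_j+2n$. We call $(x_j,x_{j+1})$ the $j$th *gap*, and write

$$d_j=x_{j+1}-x_j,\qquad k_j=\lfloor\lambda d_j\rfloor,\qquad s_j=d_j-k_jh\in[0,h).$$

Let $S\in T_n$ be nonzero and vanish at the nodes. With positive weights $m_j\propto1/|S'(x_j)|$, the measure $\mu=\sum(-1)^jm_j\delta_{x_j}$ annihilates $T_{n-1}$. So does its primitive $F$ of mean zero. Hence $F$ changes sign at every node, and

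$$F=(-1)^jt_j\ \text{ on gap }j,\qquad t_j>0,\qquad t_{j-1}+t_j=m_j,\qquad\sum(-1)^jt_jd_j=0.\tag{1}$$

Sums of periodic quantities are taken over one period.

Suppose that $\omega(f,h)\le1$ and $f\notin T_{n-1}$. Choose as nodes $2n$ alternation points of the best approximation from $T_{n-1}$. Since $|f(x_{j+1})-f(x_j)|\le k_j+1$, summation by parts gives

$$E_{n-1}(f)=\frac{|\int f\,d\mu|}{\sum m_j}\le\frac12+\frac{\sum t_jk_j}{2\sum t_j}.\tag{2}$$

Write $b(x)=\{x\}(1-\{x\})$, where $\{x\}$ is the fractional part.

**Theorem 1** *For every real $\lambda\ge1$,*

$$M(\lambda)\le\frac{\lambda+1}2-\frac{b(\lambda)}{4\lfloor\lambda\rfloor+2}.$$

**Proof.** On gap $j$, let $Z$ be $(-1)^j$ times the distance to the nearest node. Then $Z$ is 1-Lipschitz. Subtract its mean and apply the Favard–Akhiezer–Krein bound to a primitive. This gives

$$\tfrac14\sum t_jd_j^2=\int FZ\le\tfrac18\sum m_j=\tfrac14\sum t_j.$$

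Thus $\sum t_jk_j^2\le\lambda^2\sum t_j$. With $k=\lfloor\lambda\rfloor$, every integer $l$ satisfies $(2k+1)l\le l^2+k(k+1)$. Apply this to $l=k_j$ in (2). □

In particular, Korneichuk's upper bound is attained only at integers.

## 3 Lower Bounds Based on Rounded Nodes

Let $\lambda=p/q>1$ be in lowest terms. The *rounded nodes* and their gap counts are

$$y_j=h\lfloor j\lambda\rfloor,\qquad k_j=\lfloor(j+1)\lambda\rfloor-\lfloor j\lambda\rfloor.$$

These nodes satisfy $y_{j+q}=y_j+q$, and they are the zeros of $S^*(x)=\prod_{l=0}^{q-1}\sin(\pi(x-y_l)/q)$. Their weights have period $q$ and are given by

$$w_j\propto\prod_{0\le l<q,\ l\ne j}\Big|\sin\frac{\pi(y_j-y_l)}q\Big|^{-1},\qquad\sum_{j=0}^{q-1}w_j=1.\tag{3}$$

Let $t_j$ solve the linear equations (1) with $n=q$ and $m_j=w_j$, and define

$$M^*(\lambda)=\frac12+\frac{\sum t_jk_j}{2\sum t_j}.\tag{4}$$

For example:

**Case 1:** If $q=1$, then $M^*(\lambda)=(\lambda+1)/2$.

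**Case 2:** If $q=2$, then $t_0k_0=t_1k_1$, and

$$M^*(\lambda)=\frac{\lambda+1}2-\frac1{8\lambda}.$$

**Case 3:** If $q=3$, then $t_j\propto\cot(\pi k_j/(2p))$ in (4).

**Theorem 2** *For every rational $\lambda>1$, we have $M(\lambda)\ge M^*(\lambda)$.*

**Proof.** Let $n$ be a multiple of $2q$ and let $\tau>0$ be small. Put $x_j=y_j+j\tau$ for $0\le j<n$, and $x_{j+n}=x_j+n$.

Set $f(0)=0$. On gap $j$, for $0\le j\le n-2$, let $f$ make $k_j+1$ linear moves of height $(-1)^j$, separated by $k_j$ flat pieces of length $h$. On $[x_{n-1},n]$, keep $f$ at a constant value $H$. This last piece is longer than $h$, because $k_{n-1}=\lceil\lambda\rceil\ge2$. Extend $f$ by $f(x+n)=H-f(x)$.

The function $f$ is continuous and has period $2n$. Between consecutive flat pieces its range has length 1, so $\omega(f,h)\le1$.

Add the two nodes $a=-h/2$ and $a+n$. The resulting $2n+2$ nodes carry a measure $\nu$ annihilating $T_n$, so $E_n(f)\ge|\int f\,d\nu|/\|\nu\|$. We evaluate this ratio in the limit $\tau\to0$.

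The polynomial vanishing at the nodes tends to $S^*(x)\sin(\pi(x-a)/n)$. Hence the limiting measure changes sign under translation by $n$. After normalization, it has an atom of size $O(n)$ at $a$, and atoms

$$\frac{(-1)^jw_j}{\sin\pi u_j}\quad\text{at }y_j,\qquad u_j=\frac{y_j-a}n,\quad0\le j<n.$$

The values of $f$ at the latter nodes are $P_j+\kappa y_j$, where $\kappa=(2q)^{-1}\sum_{j=0}^{2q-1}(-1)^jk_j$ and $P_j$ has period $2q$. Also $H=\kappa n+O(1)$. Subtract

$$g(x)=\frac H2-\frac{\kappa n}2\cos\frac{\pi(x-a)}n.$$

Then $f-g$ also changes sign under translation by $n$. It is $O(1)$ at $a$, and its limiting value at the $j$th node is

$$P_j+C_n+\kappa n\,\zeta(u_j),\qquad C_n=O(1),\quad\zeta(u)=u-\tfrac12+\tfrac12\cos\pi u.$$

The sequences $1/\sin\pi u_j$ and $n\zeta(u_j)/\sin\pi u_j$ have maximum and total variation $O(n)$. By Abel summation, replacing a periodic coefficient of either sequence by its mean changes the sum by $O(n)$. The mean of $(-1)^jw_j$ is zero, while $\sum_j1/\sin\pi u_j$ has order $n\log n$. Therefore, as $n\to\infty$, the ratio tends to

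$$\frac{|\sum(-1)^jw_jP_j|}{\sum w_j}=\frac{\sum t_j(k_j+1)}{2\sum t_j}=M^*(\lambda).$$

Here the sums have $2q$ terms, and $\kappa$ drops out by the last equation of (1). □

The two added nodes let the staircase reverse its drift and close up periodically, at a cost that vanishes as $n$ grows.

## 4 Upper Bounds Based on a Corrected Kernel

The classical kernel for best $L_1$ approximation of the sign function is

$$K(x)=\frac{\sin\pi x}\pi A(|x|),\qquad A(x)=\frac12\int_0^\infty e^{-xu}\tanh\frac u2\,du.$$

It is integrable, and $\frac12\operatorname{sgn}-K$ extends to an entire function of exponential type $\pi$ [11]. Thus $\widehat K(\xi)=1/(i\xi)$ for $|\xi|\ge\pi$. The integral shows that $A$ is decreasing, that $A(x)\asymp1/(x(1+x))$, and that $A^{(l)}(x)=O(x^{-2-l})$ for $x\ge1/2$. Put

$$J_r=A(|r|),\qquad W(\lambda)=2\sum_{r\ge1}J_r\,b(r\lambda).$$

Explicitly, $J_r=\frac1{2r}-\frac1{r+1}+\frac1{r+2}-\cdots$ for $r\ge1$.

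Fix integers $R\ge q\ge1$, then a small $\epsilon\le1/(100q)$, and let $h\to0$. Constants $c,C>0$ may depend on the fixed quantities, but not on $h$, $n$ or the nodes. In this section $\lambda$ is real. The parameter $q$ will be its denominator in section 5.

Let $\gamma_r=(1-|r|/R)_+(\frac12-\{r\lambda\})$ if $r\lambda\notin\mathbb Z$, and $\gamma_r=0$ otherwise. Define

$$L(x)=K(x)-h\,\frac{\sin\pi x}\pi\sum_{r=1}^R\frac{2r\gamma_rJ_r}{x^2-r^2}.$$

The correction is integrable and of type $\pi$. Comparing Fourier coefficients gives $F=L*\mu$. Let $\phi=(-1)^j(1-s_j/d_j)$ on gap $j$, and set

$$V_i=(-1)^i\int_{\mathbb R}L(y-x_i)\phi(y)\,dy.$$

Then $h\sum t_jk_j=\int F\phi=\sum m_iV_i$, so (2) becomes

$$E_{n-1}(f)\le\frac12+\lambda\,\frac{\sum m_iV_i}{\sum m_i}.\tag{5}$$

Applied to integer nodes, $F=L*\mu$ also gives $\int L(y)\operatorname{sgn}\sin\pi y\,dy=\frac12$.

The remaining upper bounds exceed $\lambda/2$, so we may assume $E_{n-1}(f)\ge\lambda/2$. By Theorem 1 and Stechkin's inequality, the best approximation $g$ satisfies $\|g'\|_\infty\le\pi(\lambda+1)$. Alternation then gives $\lambda\le\lambda d_j+1+\pi(\lambda+1)d_j$. **We may therefore assume that all $d_j\ge1/5$.**

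For $r\ne0$, define

$$U_r(v)=2(-1)^r\int_0^vL(r+u)\,du.$$

This is the loss caused by moving a sign change from $r$ to $r+v$. For $|v|\le2\epsilon$,

$$U_r(0)=0,\qquad U_r'(0)=-2h\gamma_rJ_r,\qquad U_r''(v)=2J_r\big(1+O(|v|+h)\big).\tag{6}$$

Choose any node, and relabel and translate so that it is $x_0=0$. This does not change the values $V_i$.

Call an integer $r$ *matched* if $|x_j-r|\le\epsilon$ for some $j\equiv r\pmod2$. In that case put $v_r=x_j-r$, and otherwise put $v_r=0$. Write $\xi_r=r+v_r$.

Call $(\xi_r,\xi_{r+1})$ *good* if both ends are matched and it is a single gap $j$. Put $\sigma_r=s_j$ for a good interval, and $\sigma_r=1$ otherwise. Finally, set

$$\Sigma=\sum_{r\in\mathbb Z}\frac{\sigma_r}{1+r^2},\qquad Q=\sum_{r\in\mathbb Z}\frac{v_r^2}{1+r^2},\qquad\rho_r=\operatorname{dist}(\xi_r,h\mathbb Z).$$

These definitions give, for $r<r'$,

$$\operatorname{dist}(\xi_{r'}-\xi_r,h\mathbb Z)\le\sum_{r\le l<r'}\sigma_l,\qquad\text{and hence}\qquad\sum_{r\ne0}\frac{\rho_r}{|r|^3}\le C\Sigma.\tag{7}$$

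**Lemma 1** *If $0\le i<q$, $x_i=\xi_i$ and $v_i=O(h)$, then*

$$V_i\le\frac12-\sum_{r\ne i}U_{r-i}(v_r-v_i)-c\Sigma.$$

**Proof.** Let $G(y)=(-1)^iL(y-x_i)$, and let $\psi=(-1)^r$ on $(\xi_r,\xi_{r+1})$. The first two terms on the right equal $\int G\psi$. We must show that $\int G(\psi-\phi)\ge c\Sigma$.

We have $|G(y)|\le C/(1+y^2)$. When $\operatorname{dist}(y,\mathbb Z)\ge Ch$, we also have

$$G(y)\operatorname{sgn}\sin\pi y\ge c\,\frac{\operatorname{dist}(y,\mathbb Z)}{1+y^2}.$$

On a good interval, $\psi-\phi=(-1)^rs_j/d_j$. For small $\epsilon$, its contribution is therefore at least $c\sigma_r/(1+r^2)$.

On any other interval, $(-1)^r(\psi-\phi)\in[0,2]$. The integrand can be negative only within $Ch$ of an unmatched end, or within $\epsilon+Ch$ of a matched end. In the latter region $|\psi-\phi|\le5h$. So the negative contribution is $O(h/(1+r^2))$.

If $r$ is unmatched, one of the points $r\pm\epsilon$ lies in the closure of a gap whose sign $(-1)^j$ is opposite to that of $\psi$ at this point. If both ends of an interval are matched but it is not good, it contains a whole gap of the opposite sign.

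Since gaps have length at least $1/5$, both cases give an interval of length $\epsilon/2$, at distance at least $\epsilon/2$ from $\mathbb Z$, on which $|\psi-\phi|\ge1$. It contributes at least $c/(1+r^2)$, and it is counted a bounded number of times. This outweighs the negative contributions. □

By (6), Lemma 1 with $i=0$ implies

$$V_0\le\tfrac12+Ch^2-c(Q+\Sigma).\tag{8}$$

Suppose now that $Q+\Sigma=O(h^2)$. In any fixed range of $r$ we then have $x_r=\xi_r$, $v_r=O(h)$ and $\rho_r=O(\Sigma)=O(h^2)$.

Let $0<|r|\le R$ and $r+v\in h\mathbb Z$. Then $v=h(l-\{r\lambda\})$ for an integer $l$, and

$$v^2-2h\gamma_rv\ge h^2\Big(b(r\lambda)-\frac{|r|}R+\mathbf 1_{\{|v|>h\}}\Big).\tag{9}$$

This is clear if $r\lambda\in\mathbb Z$. Otherwise, without the factor $1-|r|/R$ in $\gamma_r$, the left side would be $h^2(b(r\lambda)+l(l-1))$. That factor changes it by at most $h|v||r|/R$. Finally $l(l-1)\ge0$, and $l(l-1)\ge|v|/h$ when $|v|>h$.

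Since $U_r\ge0$ for $|r|>R$, (6) and (9) give, for $0\le i<q$,

$$\sum_{r\ne i}U_{r-i}(v_r-v_i)\ge h^2\big(W(\lambda)-\tau_R\big)-O(h^3),\qquad\tau_R=\sum_{r\ne0}J_r\min\Big(1,\frac{|r|}R\Big).\tag{10}$$

Note that $\tau_R\to0$ as $R\to\infty$.

**Theorem 3** *As $\lambda\to\infty$ through real values,*

$$M(\lambda)=\frac{\lambda+1}2-\frac{W(\lambda)}\lambda+o\Big(\frac1\lambda\Big).$$

**Proof.** For the upper bound take $q=1$. At each node, either $V_0\le\frac12-h^2W(\lambda)$, or (8) gives $Q+\Sigma=O(h^2)$. In the second case, Lemma 1 and (10) give $V_0\le\frac12-h^2(W(\lambda)-\tau_R)+O(h^3)$. Apply (5), and let first $\lambda$ and then $R$ tend to infinity.

For the lower bound, consider the rounded nodes of a rational $\lambda=p/q$ with $h\log2q$ small. They have $s_j=0$ and $v_j=-h\{j\lambda\}$. Moreover $M^*(\lambda)=\frac12+\lambda V^*$, where

$$V^*=\frac12-\sum_{i=0}^{q-1}w_i\sum_{r\ne i}U_{r-i}(v_r-v_i).\tag{11}$$

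This identity holds equally with $K$ in place of $L$, and then $U_r(v)=J_rv^2(1+O(h))$ for $|v|\le h$.

Comparing (3) with the product for integer nodes gives $qw_i=1+O(h\log2q)$. The difference $\{(i+r)\lambda\}-\{i\lambda\}$ has mean zero in $i$ and takes only the values $\{r\lambda\}$ and $\{r\lambda\}-1$. Its mean square is thus $b(r\lambda)$. Hence, with an absolute constant,

$$V^*=\tfrac12-h^2W(\lambda)+O(h^3\log2q).\tag{12}$$

For real $\lambda$, choose a rational $\lambda'\in[\lambda-\lambda^{-2},\lambda]$ with denominator at most $\lceil\lambda^2\rceil$. By monotonicity and Theorem 2, $M(\lambda)\ge M^*(\lambda')$. Now use (12) and the uniform continuity of $W$. □

The correction $W$ is not smooth. Let $\alpha$ be rational with denominator $q$, and split the series at $r=1/(qu)$. As $u\downarrow0$,

$$W(\alpha+u)+W(\alpha-u)-2W(\alpha)=4u\sum_{q\mid r,\ 1\le r\le1/(qu)}rJ_r+O(u)\asymp u\log\frac1u.$$

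So $W$ is not differentiable at any rational point.

## 5 Exact Constants for Rational Ratios

Let $\lambda=p/q$ be in lowest terms, with $q\ge2$ fixed and $R$ large in terms of $q$. Put $e_i=V_i-V^*$. By (5), our aim is to show that $\sum m_ie_i\le0$.

A single $e_i$ can be positive, so we average over blocks $B_j=\{j,\dots,j+q-1\}$. Call $j$ *regular* if $|d_l-1|\le2\epsilon$ whenever $|l-j|\le2q$. For regular $j$, let $w_{j,i}$, $i\in B_j$, be the weights (3) computed from the nodes of $B_j$. They are bounded below by a positive constant. We measure the failure of periodicity by

$$\eta_j=\begin{cases}|x_{j+q}-x_j-q|&\text{if }j\text{ is regular},\\1&\text{otherwise},\end{cases}\qquad D_i=\sum_{j\in\mathbb Z}\frac{\eta_j}{(1+|x_j-x_i|)^2}.$$

Let $r$ be an integer nearest to $x_j$. If all intervals $(\xi_l,\xi_{l+1})$ with $|l-r|\le3q$ are good, then $\eta_j=|v_{r+q}-v_r|$. Otherwise $\eta_j\le1$ and one of these $\sigma_l$ equals 1. Thus

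$$D_0\le C\Sigma+C\sum_r\frac{|v_{r+q}-v_r|}{1+r^2}\le C\big(\Sigma+\sqrt Q\big).\tag{13}$$

Since $\Sigma$ is bounded, (8), (12) and (13) give, at every node,

$$e_i\le C_1h^2-cD_i^2.\tag{14}$$

**Lemma 2** *Fix $C_0$. For small $h$, if $e_j\ge-C_0h^2$, then $j$ is regular and*

$$\sum_{i\in B_j}w_{j,i}e_i\le-chD_j.$$

**Proof.** Take $j=0$. By (8) and (12), $Q+\Sigma=O(h^2)$. So $0$ is regular, $D_0=O(h)$, $w_{0,i}=1/q+O(h)$, and Lemma 1 applies throughout $B_0$. For $i\in B_0$, let $i+v_i^*$ be the point of $h\mathbb Z$ nearest to $x_i$.

Suppose that two of the $v_i^*$ differ by more than $h$. The indicator in (9) then adds at least $J_qh^2$ to (10) for some $i$. Choose $R$ with $\tau_R<J_q/(2q)$. By (12), the block average is at most $-ch^2$, which suffices.

*Comparison with rounded nodes.* The $v_i^*$ are multiples of $h/q$ with distinct residues modulo $h$. In the remaining case they are therefore $q$ consecutive multiples, in some order. Let $\bar v$ be their mean, and extend $v_r^*$ with period $q$. If $v_l^*$ is the largest, then $r+v_r^*=l+v_l^*+y_{r-l}$. So these points are a translate of the rounded nodes. Denote their weights by $w_r^*$.

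The reflection exchanging a node of largest $v_r^*$ with a node of smallest $v_r^*$ preserves $h\mathbb Z$ and reverses each $v_r^*-\bar v$. It therefore preserves the nodes and their weights, and

$$\sum_{i\in B_0}w_i^*\sin\pi(v_i^*-\bar v)=0.\tag{15}$$

Average Lemma 1 over $B_0$, and replace $v_i$ and $w_{0,i}$ by $v_i^*$ and $w_i^*$ for $i\in B_0$. Each changes by $O(\Sigma)$. Since $\sum_r(|v_r|+h)/(1+r^2)=O(h)$, the total change is $O(h\Sigma)$. By (11),

$$\sum_{i\in B_0}w_{0,i}e_i\le-c\Sigma-\sum_{r\notin B_0}\big[\Phi_r(v_r)-\Phi_r(v_r^*)\big],\qquad\Phi_r(v)=\sum_{i\in B_0}w_i^*U_{r-i}(v-v_i^*).\tag{16}$$

Put $u_r=v_r-\bar v$. Call $r$ *inner* if $|u_r|\le\frac h2-\frac h{4q}$, and *outer* otherwise. Since $|v_r^*-\bar v|\le\frac h2-\frac h{2q}$, the indices in $B_0$ are inner. Since also $v_r-v_r^*\equiv\xi_r\pmod h$,

$$|v_r-v_r^*|\le2q\rho_r\quad\text{for inner }r.\tag{17}$$

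Let $\Omega=\sum_{r\text{ outer}}u_r^2/(1+r^2)$. We claim that

$$\sum_{r\notin B_0}\big[\Phi_r(v_r)-\Phi_r(v_r^*)\big]\ge c\Omega-Ch\Sigma.\tag{18}$$

Partition the indices into translates $I$ of $B_0$ by multiples of $q$.

*Distant blocks.* Suppose that $I$ lies beyond a large constant $R_1$. There, $L(x)/\sin\pi x$ is positive of order $x^{-2}$, with derivative $O(|x|^{-3})$. By (15), for $r\in I$,

$$\Phi_r'(v)=a_I\sin\pi(v-\bar v)+O\big((|v|+h)|r|^{-3}\big),\qquad a_I\asymp r^{-2}.\tag{19}$$

Sort the numbers $u_r$, $r\in I$, as $z_1\le\dots\le z_q$. Sort the numbers $v_r^*-\bar v$ likewise as $z_l^*$. The $z_l^*$ are symmetric about zero, with spacing $h/q$. By (7), the $z_l$ have spacings at least $h/q-\sigma_I$, where $\sigma_I=\sum_{r\in I}\sigma_r$.

Strong convexity of $-\cos\pi z$ near zero gives

$$\sum_l(\cos\pi z_l^*-\cos\pi z_l)\ge\pi\sum_l(z_l-z_l^*)\sin\pi z_l^*+c\sum_l(z_l-z_l^*)^2.$$

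Pairing $l$ with $q+1-l$ bounds the first sum on the right below by $-Ch\sigma_I$. If $z_l$ comes from an outer index, then $|z_l-z_l^*|\ge c|z_l|$. So the main term of (19) contributes as (18) requires.

For inner $r$, the error term of (19) contributes $O(h\rho_r|r|^{-3})$ by (17). These errors sum to $O(h\Sigma)$ by (7). For outer $r$ it contributes $O(u_r^2|r|^{-3})$, which is absorbed by taking $R_1$ large.

*The remaining blocks.* Here $r$ is bounded. An inner index contributes at least $-Ch\Sigma$ by (17). For an outer index, $v_r=v_r^*+lh+O(h^2)$ with a bounded integer $l\ne0$. By (6),

$$\Phi_r(v_r)-\Phi_r(v_r^*)=\frac{h^2}q\sum_{i\in B_0}J_{r-i}\,(l^2-2l\zeta_i)+O(h^3),$$

where, with $\theta_i=(1-|r-i|/R)_+$,

$$\zeta_i=\gamma_{r-i}+\frac{v_i^*-v_r^*}h=\frac{\theta_i}2\operatorname{sgn}(v_i^*-v_r^*)+(1-\theta_i)\frac{v_i^*-v_r^*}h.$$

For $R$ large in terms of $q$ alone, the $J_{r-i}$-weighted mean of the $\zeta_i$ has modulus at most $\frac12-c$. To see this, let $R\to\infty$.

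- If $|r|\le\sqrt R$, then $\theta_i=1+o(1)$. The weights are comparable to each other, and the term with $i\equiv r\pmod q$ is zero.
- If $|r|>\sqrt R$, the normalized weights are $1/q+o(1)$, and $\theta_i$ varies by $o(1)$ over the block. The means of $\frac12\operatorname{sgn}(v_i^*-v_r^*)$ and of $(v_i^*-v_r^*)/h$ both have modulus at most $\frac12-\frac1{2q}$.

Thus an outer index contributes at least $ch^2$. As $u_r=O(h)$ here, (18) follows.

*The bound in terms of $D_0$.* If $r$ and $r+q$ are both inner, then $|v_{r+q}-v_r|\le h-\frac h{2q}$. Since $q\in h\mathbb Z$, (7) then gives $|v_{r+q}-v_r|\le2q\sum_{r\le l<r+q}\sigma_l$. Otherwise $h|v_{r+q}-v_r|\le Cu_l^2$ for an outer index $l\in\{r,r+q\}$.

By (13), $hD_0\le C(h\Sigma+\Omega)$. By (16) and (18), the block average is at most $-c(\Sigma+\Omega)$. This proves the lemma. □

Next we show that the true weights $m_i$ are nearly a positive combination of block weights. For regular $j$, put

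$$\beta_j=\frac{d_{j-1}}{2q}\Big(\frac{m_j}{w_{j,j}}+\frac{m_{j+q-1}}{w_{j,j+q-1}}\Big),\qquad\text{and let}\qquad\bar m_i=\sum_{j\text{ regular},\ B_j\ni i}\beta_jw_{j,i}.$$

**Lemma 3** $\ \sum|m_i-\bar m_i|\le C\sum m_iD_i$.

**Proof.** If an irregular index lies within $q$ of $i$, then $D_i\ge c$. Also $\bar m_i\le C\sum m_l$, summed over nodes with $|x_l-x_i|\le2q$, and these have $D_l\ge cD_i$. Such indices $i$ therefore contribute at most $C\sum m_lD_l$.

For any other $i$, write

$$m_i-\bar m_i=\sum_{|l-i|<q}a_l(x)\,m_l.$$

The coefficients are uniformly Lipschitz functions of $x_{i-q},\dots,x_{i+q-1}$. Let $z_l=x_l$ on $B_i$, and extend by $z_{l+q}=z_l+q$. Let $\eta[i,l]$ be the sum of the $\eta_j$ with $j$ between $i$ and $l$ inclusive. Then

$$\min(1,|x_l-z_l|)\le\eta[i,l].\tag{20}$$

Replacing $a_l(x)$ by $a_l=a_l(z)$ thus costs at most $C\sum m_lD_l$ in total.

Let $w_l$ be the periodic weights (3) of the nodes $z_l$. Suppose for a moment that the nodes were $z_l$ and that $m_l=w_l\,\ell(z_l)$, with $\ell$ affine. We would have

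$$\beta_j=\frac1q\int_{z_{j-1}}^{z_j}\ell\Big(u+\frac q2\Big)du,\qquad\sum_{j=i-q+1}^i\beta_j=\ell(z_i),$$

and so $\bar m_i=m_i$. Therefore $\sum a_lw_l=\sum a_lw_lz_l=0$.

Now define

$$P(x)=S_z(x)\sum_{|l-i|<q}\frac{(-1)^la_l}{S_z'(z_l)(x-z_l)},\qquad S_z(x)=\prod_{l\in B_i}\sin\frac{\pi(x-z_l)}q.$$

Since $(-1)^l/S_z'(z_l)$ is a constant multiple of $w_l$, the two vanishing moments give

$$|P(x)|+|P'(x)|\le C(1+|x-x_i|)^{-3}.$$

Also $P(z_l)=(-1)^la_l$ for $|l-i|<q$, and $P(z_l)=0$ otherwise. The function $P$ is integrable and of type $\pi$, so its periodization lies in $T_{n-1}$. Hence $\sum_{l\in\mathbb Z}(-1)^lm_lP(x_l)=0$, and by (20),

$$\Big|\sum a_lm_l\Big|\le\sum_{l\in\mathbb Z}m_l\,|P(z_l)-P(x_l)|\le C\sum_{l\in\mathbb Z}\frac{m_l\,\eta[i,l]}{(1+|x_l-x_i|)^3}.$$

Here we used that $P(z_l)=0$ whenever $|x_l-z_l|>1$.

Sum over one period of $i$, and interchange the sums by periodicity. Since gaps have length at least $1/5$, we have $\sum_{i\in\mathbb Z}\eta[i,l](1+|x_l-x_i|)^{-3}\le CD_l$. □

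**Theorem 4** *For every integer $q\ge1$ there is $\lambda_0(q)$ such that, if $\lambda=p/q$ is in lowest terms and $\lambda\ge\lambda_0(q)$, then*

$$M(\lambda)=M^*(\lambda).$$

**Proof.** Theorem 2 gives the lower bound, and Theorem 1 settles $q=1$. For $q\ge2$ we show that $\sum m_ie_i\le0$.

Choose $C_0$ so that $C_0w_{j,i}\ge C_1+1$ for all regular blocks, with $C_1$ from (14). Put $\tilde e_i=\max(e_i,-C_0h^2)$, so that $|\tilde e_i|\le C_0h^2$.

If the truncation is active in a regular block, its average of $\tilde e_i$ is at most $-h^2$. Otherwise Lemma 2 applies. Hence every regular block satisfies

$$\sum_{i\in B_j}w_{j,i}\tilde e_i\le-ch\min(h,D_j).\tag{21}$$

Decompose

$$\sum m_ie_i=\sum m_i(e_i-\tilde e_i)+\sum\bar m_i\tilde e_i+\sum(m_i-\bar m_i)\tilde e_i,$$

and let $C_2$ be a large constant.

- By (14), the first sum is at most $-ch\sum_{D_i\ge C_2h}m_iD_i$.
- An index with $D_j<C_2h$ is regular and has $\beta_j\ge cm_j$. By (21), the second sum is at most $-ch\sum_{D_j<C_2h}m_jD_j$.
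- By Lemma 3, the third sum is at most $Ch^2\sum m_iD_i$.

The total is at most $(Ch^2-ch)\sum m_iD_i$, which is nonpositive for small $h$. □

At these steps, the staircases of section 3 are thus asymptotically the worst target functions. For example, by Case 2, for all sufficiently large odd $p$ the inequality

$$E_{n-1}(f)\le\Big(\frac{p+2}4-\frac1{4p}\Big)\,\omega\Big(f,\frac{2\pi}{pn}\Big)$$

holds for every $n$ and every continuous $2\pi$-periodic $f$, and no smaller constant works for all $n$.

## 6 Numerical Evaluation at the Step $1/n$

We return to the period $2\pi$ and the ratio $\lambda=\pi$ used in [1].

**Corollary 1** $\ 2.037<M(\pi)<2.063$.

**Proof.** Theorem 1 gives $M(\pi)\le(\pi+1)/2-(\pi-3)(4-\pi)/14<2.063$.

For the lower bound take $25/8<\pi$, whose gap counts are $3,3,3,3,3,3,3,4$. With $\theta=3\pi/25$, formula (3) gives $w_j/w_{j-1}=\sin((8-j)\theta)/\sin(j\theta)$ and $w_{7-j}=w_j$. Rescaling to $w_0=1$, we have to five decimals

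$$w_1=1.30867,\qquad w_2=1.47301,\qquad w_3=1.54827.$$

Solving (1) gives $t_7=\frac3{25}(7w_0-5w_1+3w_2-w_3)>0.3992$. Therefore

$$M(\pi)\ge M^*(25/8)=2+\frac{t_7}{2(w_0+w_1+w_2+w_3)}>2.037.\qquad\square$$

Let $f_n$ be the best trigonometric approximation of degree $n$ to $f$, and take $N$ independent noiseless samples. By Hoeffding's inequality, the expected and empirical $L_1$ risks satisfy, with probability at least $1-\delta$,

$$R(f_n)\le R_{emp}(f_n)+2.063\,\omega\Big(f,\frac1n\Big)\sqrt{\frac1{2N}\ln\frac1\delta}.\tag{22}$$

By Corollary 1, a better Jackson constant cannot lower this coefficient to $2.037$. We do not claim that other arguments cannot improve (22).

However, the coefficient 1 stated in Theorem 2 of [1] does fail. For large $n$, let $f$ have period $2\pi/(n+1)$ and move between the levels $-2$ and $2$. Give it flat pieces of length $1/n$ at the levels $-1,0,1$, joined by very short ramps. Then $\omega(f,1/n)=1$, and $f_n=0$ by alternation.

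For uniform inputs, the variance $s^2$ of $|f|$ approaches $6/\pi-16/\pi^2>0.28$. By the central limit theorem, the failure probability of (22) with coefficient 1 has a limit as $N\to\infty$. As $\delta\to0$, this limit is $\delta^{1/(4s^2)+o(1)}$, which exceeds $\delta$ because $s^2>1/4$.

## 7 Conclusion

We have determined the best constant in Jackson's inequality at every rational ratio that is large in terms of its denominator. It is given by the finite formula (4), which reduces to Korneichuk's value at integers. For large real ratios we found the constant up to $o(1/\lambda)$, with a second-order term that is singular at every rational fractional part.

The threshold $\lambda_0(q)$ was not computed, and Theorem 4 does not cover small or irrational ratios. In particular, the exact constant at the step $1/n$ remains open between $2.037$ and $2.063$.
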